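\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Basic}{\textsc{Basic}}

\begin{document}
\title{TRIBUNE: A Universally Truthful Double Auction with a Bicriteria Welfare Guarantee for Multi-Requester Mobile Crowd Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-requester mobile crowd sensing, a platform buys noisy labels from $N$ workers and sells aggregated answers to $M$ requesters, subject to an accuracy target for each answer. Jin, Su, and Nahrstedt showed that social welfare in this model is NP-hard to approximate within any factor. They gave a truthful double auction whose only welfare guarantee is non-negativity. We present TRIBUNE, a randomized double auction for the same model, with positive private values and costs. It is \emph{universally truthful} and individually rational, meets the accuracy target of every served requester, and runs in expected polynomial time. Given $\varepsilon\in(0,1)$, its expected welfare is non-negative and at least $(1-\varepsilon)(v-\rho c)$ for \emph{every} feasible solution of their program with value $v$ and cost $c$, where $\rho=O(\log(N/\varepsilon))$. For $\varepsilon=1/(M+N)$, this order of $\rho$ is optimal unless $\mathrm{NP}=\mathrm{RP}$. We also strengthen the inapproximability theorem. Unless NP has quasi-polynomial-time algorithms, positive welfare cannot be found efficiently even when some solution is worth $(\log(M+N))^{1-\zeta}$ times its cost, for any fixed $\zeta\in(0,1)$.
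\end{abstract}

\section{Introduction}

Mobile crowd sensing (MCS) collects observations of the physical world from the devices that people carry. When one platform serves many requesters, a single worker may contribute to many tasks, and a single task may need many workers before its answer can be trusted. The platform has to decide whom to hire and whom to serve without knowing the workers' costs or the requesters' values.

Jin, Su, and Nahrstedt \cite{JSN} formalized this market in their CENTURION framework. They proved that it is NP-hard to approximate social welfare, the value served minus the cost incurred, within any factor. They therefore settled for a truthful, individually rational, polynomial-time double auction with non-negative welfare. Such a guarantee allows the auction to make no trade even in an extremely profitable market.

In their hard instances, however, value exceeds cost only by a factor $1+o(1)$. This suggests asking \emph{how large a margin a truthful and efficient auction needs}. Let $\OPT_\rho$ be the optimal welfare of the program in \cite{JSN} after all costs are multiplied by $\rho$, and let $n=M+N$ be the number of participants. We show that the required margin is logarithmic. Our contributions are as follows.

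\begin{itemize}
\item We design TRIBUNE\footnote{For \underline{TR}uthful b\underline{I}criteria dou\underline{B}le a\underline{U}ctio\underline{N} for crowd s\underline{E}nsing.}, a double auction whose expected welfare is at least
\[
(1-\varepsilon)\,\OPT_\rho,\qquad \rho=O(\log(N/\varepsilon))
\]
(Theorem~\ref{th:welfare}). Values and costs may be arbitrary positive rationals, and no prior on them is needed. The auction is truthful and individually rational for \emph{every} outcome of its random choices, and it runs in expected polynomial time.
\item We strengthen the hardness theorem of \cite{JSN}, which concerns $\rho=1$. For every constant $\rho$, it is NP-hard to find positive welfare even when $\OPT_\rho>0$. The same holds for $\rho=(\log n)^{1-\zeta}$, for any fixed $\zeta\in(0,1)$, under quasi-polynomial reductions. Both statements hold for every way of aggregating the labels (Theorem~\ref{th:gap}).
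\item We show that our $\rho$ cannot be substantially improved, even without incentive constraints. Its order is optimal for $\varepsilon=1/n$ unless $\mathrm{NP}=\mathrm{RP}$. For constant $\varepsilon$, the exponent of the logarithm is optimal unless NP has randomized quasi-polynomial-time algorithms (Theorem~\ref{th:limits}).
\end{itemize}

These gains use randomness. CENTURION is deterministic, whereas the welfare of TRIBUNE is guaranteed to be non-negative only in expectation. Neither auction guarantees the platform a non-negative profit.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:design} contains the mechanisms and the proofs. Section~\ref{sec:eval} compares the two auctions and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

The closest work is \cite{JSN}, whose model we adopt. Auctions in which tasks share data items are studied in a different model in \cite{Jiang,Zhang}. Guarantees that weigh the value and the cost of a benchmark separately come from regularized submodular maximization \cite{SVW,Harshaw}. Deng et al.\ \cite{Deng} obtain such guarantees in truthful procurement auctions, and Cui et al.\ \cite{Cui} treat submodular welfare under a budget. These auctions have one buyer with a known submodular valuation. In our model the values are private too, and accuracy thresholds make workers complements, so submodularity fails.

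Without incentives, all-or-nothing coverage has been studied as partial set multi-cover. Shi et al.\ \cite{Shi} prove that minimizing the cost per fully covered element is NP-hard. They approximate it within $O(r_{\max}\log^2 M)$, where $r_{\max}$ is the largest requirement, and Ran et al.\ \cite{Ran} remove the dependence on $r_{\max}$. Bengali et al.\ \cite{Bengali} study a related density problem on hypergraphs. We know of no earlier efficient truthful auction for the model of \cite{JSN} with a guarantee against $\OPT_\rho$.

Several of our tools are borrowed. The aggregation rule and its error bound are classical \cite{NP82,Kailath}. The linear program adapts the cover-set program of \cite{Shi}, and its rounding uses the knapsack-cover argument of \cite{Carr,KY,BGK}. Randomized rounding of a monotone fractional solution appears in \cite{Archer}, and running monotone rules over a fixed family of scales appears in \cite{BKV}. The hardness proof superposes geometric scales as in \cite{Demaine}. It also uses H{\aa}stad's idea that large label sets rarely collapse under projection \cite{Hastad}. The new part of the auction is the use of a random cost multiplier, together with a second round that repays its boundary loss.

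\section{Preliminaries}\label{sec:prelim}

\subsection{System Overview}
There are $N\ge2$ workers, indexed by $i$, and $M$ requesters, indexed by $j$. Put $n=M+N$. Requester $j$ owns one task, whose true label $l_j\in\{-1,+1\}$ is unknown. A hired worker $i$ reports a label for each task in a set $\Gamma_i$ known to the platform. Write $\mathcal N_j=\{i:j\in\Gamma_i\}$. An \emph{outcome} $(R,W)$ consists of the served requesters $R$ and the hired workers $W$.

\subsection{Reliability Level Model}
The report of worker $i$ on task $j$ is correct with a known rational probability $\theta_{i,j}$, whatever the true label. Reports on a task are independent given that label. Put $q_{i,j}=(2\theta_{i,j}-1)^2$. Task $j$ has an error tolerance $\beta_j=e^{-Q_j/2}$, specified by a rational $Q_j>0$.

\subsection{Auction Model}
Requester $j$ has a private value $v_j$ and bids $a_j$. Worker $i$ has a private cost $c_i$ and bids $b_i$. All these numbers are positive rationals. The utility of a served requester is her value minus her charge, and that of a hired worker is her pay minus her cost. Everyone else has utility zero. The social welfare of $(R,W)$ is $v(R)-c(W)$, where $v(R)=\sum_{j\in R}v_j$ and other sums are abbreviated likewise.

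\subsection{Design Objectives}
\begin{definition}[Universal Truthfulness and Individual Rationality]
A randomized auction is universally truthful if, for every fixing of its random choices, truthful bidding is a dominant strategy for every participant. It is individually rational if a truthful participant never has negative utility.
\end{definition}

\begin{definition}[Accuracy]
An outcome $(R,W)$ is accurate if, for every $j\in R$, some rule applied to the reports of $W\cap\mathcal N_j$ errs with probability at most $\beta_j$ under each value of $l_j$.
\end{definition}

\begin{definition}[Benchmark]
For $\rho\ge1$, $\OPT_\rho$ is the maximum of $v(R)-\rho\,c(W)$ subject to
\begin{equation}\label{eq:melon}
\sum_{i\in W\cap\mathcal N_j}q_{i,j}\ge Q_j\qquad\text{for all }j\in R.
\end{equation}
\end{definition}

Computing $\OPT_1$ is the MELON-SWM problem of \cite{JSN}, where (\ref{eq:melon}) serves as a sufficient condition for accuracy. The empty outcome shows that $\OPT_\rho\ge0$.

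\section{Design Details}\label{sec:design}

\subsection{Data Aggregation Mechanism}

\subsubsection{Proposed Mechanism}
For each served task, the platform returns the label under which the observed reports are more likely. It breaks ties with a fair coin.

\subsubsection{Analysis}
The following is the classical Bhattacharyya bound \cite{Kailath}. It is half the bound used in \cite{JSN}, and we spend this slack on rounding the reliabilities.

\begin{theorem}\label{th:agg}
With reports from $S\subseteq\mathcal N_j$, the error probability under either true label is at most $\frac12\exp(-\frac12\sum_{i\in S}q_{i,j})$.
\end{theorem}
\begin{proof}
Let $P_+$ and $P_-$ be the distributions of the report vector under the two labels. By symmetry the two error probabilities are equal. Each therefore equals
\[
\tfrac12\sum_{\ell}\min\{P_+(\ell),P_-(\ell)\}\le\tfrac12\sum_\ell\sqrt{P_+(\ell)P_-(\ell)}=\tfrac12\prod_{i\in S}\sqrt{1-q_{i,j}}.
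\]
Now use $1-q\le e^{-q}$.
\end{proof}

Put $d_{i,j}=\lceil Nq_{i,j}\rceil$ and $D_j=\lceil NQ_j\rceil$. Call $S\subseteq\mathcal N_j$ a \emph{team} for $j$ if $\sum_{i\in S}d_{i,j}\ge D_j$. Teams are nonempty.

\begin{corollary}\label{cor:team}
Every $S\subseteq\mathcal N_j$ with $\sum_{i\in S}q_{i,j}\ge Q_j$ is a team for $j$. Every team for $j$ has error probability at most $\beta_j$.
\end{corollary}
\begin{proof}
For the first claim, $\sum_{i\in S}d_{i,j}$ is an integer that is at least $NQ_j$. For the second, a team satisfies $\sum_{i\in S}q_{i,j}\ge(D_j-N)/N\ge Q_j-1$. By Theorem~\ref{th:agg}, its error is at most $\frac{\sqrt e}{2}\beta_j<\beta_j$.
\end{proof}

TRIBUNE hires a team for every task it serves. It may thus miss the sufficient condition (\ref{eq:melon}) by up to $1$, but it always meets the tolerance $\beta_j$ itself.

\subsection{Incentive Mechanism}

\subsubsection{Mathematical Formulation}
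Given a \emph{multiplier} $\lambda\ge0$ and a \emph{cap} $B\in(0,\infty]$, the program $\mathrm{LP}_B(\lambda)$ has a mass $\xi_{j,S}\ge0$ for each task $j$ and each team $S$ for $j$:
\begin{align*}
\max\quad&\sum_j a_jy_j-\lambda\sum_i b_ix_i\\
\text{s.t.}\quad&\sum_S\xi_{j,S}=y_j\le1&&\text{for all }j,\\
&\sum_{S\ni i}\xi_{j,S}\le x_i\le1&&\text{for all }i,j,\\
&x_i=0&&\text{whenever }b_i>B.
\end{align*}

The program has an equivalent form of polynomial size. The teams for $j$ are the source-to-sink paths of a layered graph that scans $\mathcal N_j$ and records the integer weight taken so far, which is at most $N^2$. We replace the masses $\xi_{j,S}$ by a flow of value $y_j$ in this graph, and $\sum_{S\ni i}\xi_{j,S}$ by the flow on the arcs that take $i$. Path decomposition recovers the masses.

By \emph{the} solution we mean the lexicographically smallest optimum of this compact program, for a fixed order of the variables. It is a vertex and can be computed in polynomial time. Write $\Phi_B(\lambda)\ge0$ for its objective value, $C_B(\lambda)=\sum_ib_ix_i$ for its cost, and $T_B(\lambda)=\{j:y_j=1\}$. We omit $B$ when $B=\infty$.

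The function $\Phi_B(\lambda)$ is nondecreasing in $B$ and nonincreasing in $\lambda$. Evaluating the solution at a smaller multiplier gives
\begin{equation}\label{eq:slope}
s\,C_B(\lambda)\le\Phi_B(\lambda-s)-\Phi_B(\lambda)\qquad(0\le s\le\lambda).
\end{equation}
Under truthful bids, Corollary~\ref{cor:team} gives $\Phi(\rho)\ge\OPT_\rho$.

\subsubsection{Hardness Proof}
In a 3SAT(5) formula $\varphi$, every clause has three distinct variables and every variable lies in five clauses. For $r\ge1$, let $U$ be the set of $r$-tuples of clauses and $Z$ the set of $r$-tuples of variables. Join $u\in U$ to $z\in Z$, written $u\sim z$, if each variable of $z$ lies in the corresponding clause of $u$. Each $u$ has $3^r$ neighbors and each $z$ has $5^r$.

A label $\alpha$ of $u$ picks one of the seven satisfying assignments of each of its clauses. A label of $z$ is a string $\sigma\in\{0,1\}^r$. An edge is satisfied if $\sigma$ equals the restriction $\pi_{uz}(\alpha)$ of $\alpha$ to $z$. We use the following known result.

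\begin{lemma}[\cite{Feige,Raz}]\label{lem:lc}
There is a constant $\gamma\in(0,1]$ such that it is NP-hard to distinguish satisfiable 3SAT(5) formulas (Yes-instances) from formulas for which, for every $r$, every labeling satisfies at most a $2^{-\gamma r}$ fraction of the edges (No-instances).
\end{lemma}

\begin{theorem}\label{th:gap}
Consider distinguishing instances with $\OPT_\rho\ge1$ from instances in which every accurate outcome has welfare at most $0$.
\begin{enumerate}
\item For every constant $\rho\ge1$, this is NP-hard.
\item For $\rho=(\log n)^{1-\zeta}$ with fixed $\zeta\in(0,1)$, it cannot be done in polynomial time unless NP has quasi-polynomial-time algorithms.
\end{enumerate}
Both statements hold for instances whose values sum to at most $n$.
\end{theorem}

\begin{proof}
Fix $\delta$, the reciprocal of a positive integer, such that $(11e/\delta)^\delta\le2^{\gamma/2}$. Fix a positive rational $\gamma'\le\frac12\min\{\gamma,\delta\log_2\frac32\}$. Let $r$ be a large multiple of $1/\delta$, and put
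\[
H=\lfloor\gamma'r\rfloor-4,\qquad \Delta=20^r,\qquad g=2\cdot140^r,\qquad q=16^{-r}.
\]
From $\varphi$ we build the following instance.
\begin{itemize}
\item For each $u\in U$ and each label $\alpha$ of $u$, there are $4^r$ \emph{label workers} of type $(u,\alpha)$, each of cost $13/(4^r|U|)$. There are also $g$ \emph{gate workers}, each of cost $13/g$.
\item Identify $\{0,1\}^r$ with the field $\mathbb F_{2^r}$. For each $z\in Z$, $k\in\{1,\dots,H\}$, and $h=(h_1,h_2)\in\mathbb F_{2^r}^2$, there is a task $(z,k,h)$ of value $2^k/(4^r|Z|)$.
\item Let $A_{k,h}$ be the set of $\sigma$ for which the first $k$ bits of $h_1\sigma+h_2$ are zero. Task $(z,k,h)$ is executed by all gate workers, and by the label workers of types $(u,\alpha)$ with $u\sim z$ and $\pi_{uz}(\alpha)\in A_{k,h}$.
\item Every reliability is $(1+4^{-r})/2$, so $q_{i,j}=q$. Every task has $Q_j=q(g+\Delta)$.
\end{itemize}
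For uniform $h$, the events $\sigma\in A_{k,h}$ have probability $2^{-k}$ and are pairwise independent. Each task has at most $5^r7^r4^r=g/2$ label workers. The construction takes time $|\varphi|^{O(r)}$, and the values sum to less than $2^{H+1}\le n$.

\emph{Yes-instances.} Take a labeling $(\alpha_u,\sigma_z)$ that satisfies every edge. Hire all gate workers and all workers of the types $(u,\alpha_u)$, at total cost $26$. If $\sigma_z\in A_{k,h}$, then task $(z,k,h)$ has $g+5^r4^r=g+\Delta$ hired workers, so it meets (\ref{eq:melon}). For each $k$, these tasks have total value $1$. Hence $\OPT_\rho\ge H-26\rho$.

\emph{No-instances.} Take an accurate outcome that serves at least one task. Let $\chi_u(\alpha)\in[0,1]$ be the fraction of the workers of type $(u,\alpha)$ that it hires. With all expectations uniform, define
\[
|\chi_u|=\sum_\alpha\chi_u(\alpha),\qquad \mu=\E_u|\chi_u|,\qquad
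\psi_z(\sigma)=\E_{u\sim z}\sum_{\alpha:\pi_{uz}(\alpha)=\sigma}\chi_u(\alpha).
\]
Put $\mu_z=\sum_\sigma\psi_z(\sigma)$. The graph is biregular, so $\E_z\mu_z=\mu$. The next three observations are proved in the appendices.

\begin{observation}\label{ob:count}
For large $r$, every served task has more than $g+\Delta/2$ hired workers.
\end{observation}

Thus at least $g/2$ gate workers are hired, and the total cost is at least $13(\frac12+\mu)$. Every served task $(z,k,h)$ also has at least $\Delta/2$ hired label workers, which means that
\begin{equation}\label{eq:served}
\sum_{\sigma\in A_{k,h}}\psi_z(\sigma)\ge\tfrac12.
\end{equation}
Call $z$ \emph{heavy} if $\max_\sigma\psi_z(\sigma)>\frac14$.

\begin{observation}\label{ob:heavy}
$\E_z\max_\sigma\psi_z(\sigma)\le2^{1-\gamma'r}(1+\mu)$.
\end{observation}

\begin{observation}\label{ob:light}
If $z$ is not heavy, its served tasks have total value at most $12\mu_z/|Z|$.
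\end{observation}

By Observation~\ref{ob:heavy} and Markov's inequality, at most a $2^{3-\gamma'r}(1+\mu)$ fraction of $Z$ is heavy. The tasks of one $z$ are worth less than $2^{H+1}/|Z|$, so heavy vertices contribute value at most $1+\mu$. The other vertices contribute at most $12\mu$. The total value is at most $1+13\mu$, which is less than the cost.

For part 1, choose a constant $r$ with $H\ge26\rho+1$. For part 2, choose $r=\Theta(\log^p|\varphi|)$ with a constant $p>1/\zeta$. Then $\log n=O(\log^{p+1}|\varphi|)$, so $H\ge26(\log n)^{1-\zeta}+1$ for large $\varphi$.
\end{proof}

\begin{theorem}\label{th:limits}
Suppose that an algorithm runs in expected polynomial time, always returns an accurate outcome, and has expected welfare at least $(1-\varepsilon)\OPT_\rho$.
\begin{enumerate}
\item If $\varepsilon<1$ and $\rho$ are constants, then $\mathrm{NP}=\mathrm{RP}$.
\item If $\varepsilon,\zeta\in(0,1)$ are constants and $\rho=(\log n)^{1-\zeta}$, then NP has randomized quasi-polynomial-time algorithms.
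\item There is a constant $\kappa>0$ such that, if $\varepsilon=1/n$ and $\rho\le\kappa\log n$ for large $n$, then $\mathrm{NP}=\mathrm{RP}$.
\end{enumerate}
\end{theorem}

\begin{proof}
On the Yes-instances of Theorem~\ref{th:gap}, the welfare is at most $n$ and has mean at least $1-\varepsilon$. It is therefore positive with probability at least $(1-\varepsilon)/n$. On the No-instances it is never positive. Repetition, with a time cutoff, proves parts 1 and 2.

For part 3, we use the following consequence of \cite{DS}. For some constant $\kappa_0>0$, it is NP-hard to decide whether a set cover instance of size $s$ has a cover by $k$ sets or needs more than $\kappa_0k\log s$ sets. Turn each element into a task with value $1$ and $Q_j=3$. Turn each set into three workers of cost $1$ and reliability $1$. Then $n\le3s$.

Since $\beta_j<\frac12$, every served task needs a hired worker. Let $Y$ be $M$ minus the welfare, that is, the number of unserved tasks plus the number of hired workers. Then $Y$ is always at least the minimum cover size. If $k$ sets suffice, then $\OPT_\rho\ge M-3\rho k$, so $\E Y\le1+3\rho k\le4\rho k$. Hence $Y\le8\rho k$ with probability at least $\frac12$. For small enough $\kappa$, this separates the two cases with one-sided error.
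\end{proof}

\subsubsection{Proposed Mechanism}
Rounding a fractional solution can break truthfulness. A requester who raises her bid changes the solution, and the newly sampled workers may fail to cover her task. We avoid this by serving only tasks with $y_j=1$, whose owners cannot change the solution by bidding more.

Draw independent uniform thresholds $t_i\in[0,1)$, one for each worker. All calls to the following procedure use these thresholds.

\medskip
\noindent\textbf{Algorithm 1: $\Basic(\lambda,K,B)$.}
\begin{enumerate}
\item Compute the solution of $\mathrm{LP}_B(\lambda)$.
\item Hire $W=\{i:Kx_i>t_i\}$.
\item Serve each $j$ such that $y_j=1$ and $W\cap\mathcal N_j$ is a team for $j$.
\end{enumerate}
\medskip

One call may lose welfare, because the program may pay for its workers with fractional tasks that are then discarded. We will show that, for a suitably random multiplier, gains and losses telescope and leave only a small boundary loss. A rarely used \emph{insurance round} repays that loss.

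Fix a rational $\varepsilon\in(0,1)$. Let $\nu=\max\{N,16\}$, and let $L$ be the least positive integer with
\begin{equation}\label{eq:L}
2^L\ge50L\nu^2/\varepsilon.
\end{equation}
Put
\[
\Lambda=24L,\qquad K^*=\lceil8\ln(2/\varepsilon)\rceil,\qquad\rho=5\Lambda+4+4K^*.
\]
These parameters do not depend on the bids, and $\rho=O(\log(N/\varepsilon))$. Call a cap $B=\nu^k$, with $k\in\mathbb Z$, \emph{active} if $\Phi_B(\Lambda)\ge B/\nu$. Every active cap lies between $\min_ib_i$ and $\nu\sum_ja_j$.

\medskip
\noindent\textbf{Algorithm 2: TRIBUNE Winner Selection.}
\begin{enumerate}
\item Draw $m\in\{0,\dots,L\}$. Each $m\ge1$ has probability $p_m=2^{m-L-1}$, and $m=0$ has probability $2^{-L}$.
\item Independently choose one of two rounds.
\begin{itemize}
\item \emph{Main round}, with probability $1-\varepsilon/2$. Call $\Basic(\rho,K^*,\infty)$. If $m\ge1$, also call $\Basic(4\Lambda+4+24m,\,6,\,\infty)$.
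\item \emph{Insurance round}, with probability $\varepsilon/2$. Draw $o\in\{0,1,2\}$ uniformly. If $m\ge1$, call $\Basic(24m,6,\nu^k)$ for every active cap $\nu^k$ with $k\equiv o\pmod3$.
\end{itemize}
\item Hire every worker hired by some call, and serve every requester served by some call.
\end{enumerate}

\medskip
\noindent\textbf{Algorithm 3: TRIBUNE Pricing.}
Hold the random choices and the other bids fixed. Charge each served requester the infimum of her winning bids. Pay each hired worker the supremum of her winning bids.
\medskip

By Corollary~\ref{cor:team}, the outcome is always accurate.

\subsubsection{Analysis of the Proposed Mechanism}

\begin{theorem}\label{th:truth}
TRIBUNE is universally truthful and individually rational.
\end{theorem}

\begin{proof}
Fix all random choices. We first show that one call to $\Basic$ is monotone. Every call has $\lambda\ge24$.

\emph{Workers.} Suppose that $i$ is hired at bid $b_i$, so that $b_i\le B$. Lowering her bid to $b_i'$ leaves the feasible region unchanged. Let $x$ and $x'$ be the old and new solutions. Adding their two optimality inequalities gives $\lambda(b_i-b_i')(x_i'-x_i)\ge0$. Thus $x_i'\ge x_i$, and she is still hired.

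\emph{Requesters.} Suppose that $j$ is served, so that the solution has $y_j=1$. After she raises her bid, the optima are exactly the old optima with $y_j=1$. The lexicographically smallest optimum is therefore unchanged. So is $W$, and she is still served.

Raising a requester's bid or lowering a worker's bid cannot decrease $\Phi_B(\Lambda)$. An active cap therefore stays active, and every call made before is still made. Hence a winner of Algorithm 2 remains a winner when she improves her bid.

The payments are finite. Indeed, suppose that $b_i>\sum_ja_j$ and $x_i>0$. Deleting all teams containing $i$ and setting $x_i=0$ loses value at most $x_i\sum_ja_j$ and saves $\lambda b_ix_i$, which contradicts optimality. So such a worker is never hired.

Each participant thus faces a threshold that does not depend on her own bid, and trades at that threshold if she wins. This makes truthful bidding dominant and gives it non-negative utility \cite{Myerson}.
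\end{proof}

\begin{theorem}\label{th:time}
The winners and payments of TRIBUNE can be computed exactly in expected time polynomial in the input length.
\end{theorem}

\begin{proof}
There are polynomially many powers of $\nu$ between $\min_ib_i$ and $\nu\sum_ja_j$. Algorithm 2 therefore solves polynomially many linear programs of polynomial size.

For pricing, vary one winner's bid over $(0,a_j]$ if she is a requester, or over $[b_i,\sum_ja_j]$ if she is a worker. The feasible regions change only when a worker's bid crosses a cap. The objective value of each vertex is an affine function of the bid, with coefficients of polynomial length. Away from the caps, the outcome can change only where two such functions cross, or where one of them crosses $B/\nu$. Each payment is thus a rational of polynomially bounded length. By monotonicity, binary search followed by continued-fraction rounding finds it exactly.

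Each $t_i$ is compared only with rationals of polynomially bounded length. So in expectation only polynomially many of its bits have to be drawn.
\end{proof}

For the welfare analysis we assume truthful bids. The first lemma describes a single call.

\begin{lemma}\label{lem:basic}
For $K\ge2$, a call to $\Basic(\lambda,K,B)$ has the following properties.
\begin{enumerate}
\item Its expected cost is at most $K\,C_B(\lambda)$.
\item It serves each $j\in T_B(\lambda)$ with probability at least $1-e^{-K/8}$.
\item $a(T_B(\lambda))\ge\Phi_B(\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Worker $i$ is hired with probability $\min\{1,Kx_i\}$, which gives part 1.

For part 2, the workers in $A=\{i\in\mathcal N_j:Kx_i\ge1\}$ are always hired, so assume that $A$ is not a team. Put $D'=D_j-\sum_{i\in A}d_{i,j}>0$ and $\omega_i=\min\{1,d_{i,j}/D'\}$. Every team $S$ satisfies $\sum_{i\in S\setminus A}\omega_i\ge1$. Averaging with the masses $\xi_{j,S}$, which sum to $1$, gives
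\[
\sum_{i\in\mathcal N_j\setminus A}\omega_ix_i\ge1.
\]
Let $X$ be the sum of $\omega_i$ over the hired workers in $\mathcal N_j\setminus A$. It is a sum of independent $[0,1]$-valued variables, and $\E X\ge K\ge2$. The Chernoff bound gives $\Pr[X<1]\le\Pr[X\le\frac12\E X]\le e^{-K/8}$. If $X\ge1$, the hired workers of $\mathcal N_j$ form a team.

For part 3, write $T=T_B(\lambda)$. Multiply the masses of all tasks outside $T$ by $1+s$, and replace each $x_i$ by $\min\{1,(1+s)x_i\}$. This is feasible for small $s>0$, so optimality implies $\sum_{j\notin T}a_jy_j\le\lambda C_B(\lambda)$. Hence
\[
\Phi_B(\lambda)=a(T)+\sum_{j\notin T}a_jy_j-\lambda C_B(\lambda)\le a(T).\qedhere
\]
\end{proof}

The probability in part 2 is at least $\frac12$ for $K=6$, and at least $1-\varepsilon/2$ for $K=K^*$. The next lemma explains the distribution of $m$.

\begin{lemma}\label{lem:tele}
Fix $B$ and $\lambda_0\ge0$, and put $\lambda_m=\lambda_0+24m$. Let $F\le\Phi_B(\lambda_L)$ and $G_m=\Phi_B(\lambda_m)-F$. Then
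\[
\sum_{m=1}^Lp_m\Big(\frac{G_m}2-6\,C_B(\lambda_m)\Big)\ge\frac{G_L-2^{-L}G_0}4.
\]
\end{lemma}

\begin{proof}
Every $G_m$ is non-negative, so (\ref{eq:slope}) gives $6\,C_B(\lambda_m)\le(G_{m-1}-G_m)/4\le G_{m-1}/4$. The $m$th term is thus at least $(2^{m-L}G_m-2^{m-1-L}G_{m-1})/4$. These bounds telescope.
\end{proof}

Without a cap, $G_0$ can exceed $G_L$ by an arbitrarily large factor. An active cap bounds this ratio. We now show that some active cap retains a $1/\nu$ share of
\[
V:=\Phi(4\Lambda+4),
\]
the quantity that controls the boundary loss of the main round.

\begin{lemma}\label{lem:cap}
If $V>0$, then some active cap $B$ satisfies $\Phi_B(\Lambda)\ge V/\nu$.
\end{lemma}

\begin{proof}
Let $(\xi,x,y)$ be the solution of $\mathrm{LP}(4\Lambda+4)$, and let $C$ be its cost. Place a team in class $k$ if its highest bid lies in $(\nu^{k-1},\nu^k]$. At most $N$ classes carry positive mass. For each of them, let $\xi^k$ be the restriction of $\xi$ to that class, and put
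\[
y^k_j=\sum_S\xi^k_{j,S},\qquad x^k_i=\max_j\sum_{S\ni i}\xi^k_{j,S},\qquad\eta_k=\max_jy_j^k\in(0,1].
\]
Then $x_i^k\le\min\{x_i,\eta_k\}$, and $x_i^k=0$ if $b_i>\nu^k$. Write $A_k=\sum_ja_jy_j^k$ and $C_k=\sum_ib_ix_i^k$. Let $C_k'$ be the part of $C_k$ due to bids in $(\nu^{k-2},\nu^k]$.

Every team of class $k$ contains a bid above $\nu^{k-1}$. Applying this to a task that attains $\eta_k$ gives
\begin{equation}\label{eq:classcost}
C_k\ge C_k'\ge\eta_k\nu^{k-1}.
\end{equation}
Bids of at most $\nu^{k-2}$ contribute at most $N\nu^{k-2}\eta_k\le C_k'$, so $C_k\le2C_k'$. Each worker appears in at most two of the sums $C_k'$. Hence $\sum_kC_k\le4C$, and
\[
\sum_k\big(A_k-(\Lambda+1)C_k\big)\ge\sum_ja_jy_j-(4\Lambda+4)C=V.
\]
Some class therefore has $A_k-\Lambda C_k\ge V/N+C_k$. The point $(\xi^k,x^k,y^k)/\eta_k$ is feasible under the cap $B=\nu^k$. By (\ref{eq:classcost}),
\[
\Phi_B(\Lambda)\ge\frac{V/N+C_k}{\eta_k}\ge\frac V\nu+\frac B\nu.
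\]
So $B$ is active and has the required value.
\end{proof}

\begin{lemma}\label{lem:ins}
The insurance round has expected welfare at least $V/(48\nu)$.
\end{lemma}

\begin{proof}
Fix $o$. If its residue class has no active cap, the welfare is zero. Otherwise, let $B$ be the largest active cap in the class. It depends on neither $m$ nor the thresholds. Since $x_i\le1$ and $B$ is active,
\[
\Phi_B(0)\le\Phi_B(\Lambda)+\Lambda NB\le(1+24L\nu^2)\,\Phi_B(\Lambda)\le2^{L-1}\Phi_B(\Lambda),
\]
where the last step uses (\ref{eq:L}). Apply Lemma~\ref{lem:basic}, and then Lemma~\ref{lem:tele} with $\lambda_0=F=0$. The call with cap $B$ contributes expected welfare at least
\[
\sum_{m=1}^Lp_m\Big(\frac{\Phi_B(24m)}2-6\,C_B(24m)\Big)\ge\frac{\Phi_B(\Lambda)-2^{-L}\Phi_B(0)}4\ge\frac{\Phi_B(\Lambda)}8.
\]
The other calls hire only workers who bid at most $B/\nu^3$. Together they add cost at most $NB/\nu^3\le\Phi_B(\Lambda)/\nu\le\Phi_B(\Lambda)/16$, and they cannot reduce the value served. Given $o$, the expected welfare is thus at least $\Phi_B(\Lambda)/16\ge0$.

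If $V>0$, then with probability $\frac13$ the class contains the cap of Lemma~\ref{lem:cap}. In that case $\Phi_B(\Lambda)\ge V/\nu$, because $\Phi_B$ is nondecreasing in $B$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th:welfare}
For every rational $\varepsilon\in(0,1)$ and all positive rational values and costs, the expected social welfare of TRIBUNE under truthful bids is at least $(1-\varepsilon)\OPT_\rho\ge0$, where $\rho=O(\log(N/\varepsilon))$.
\end{theorem}

\begin{proof}
Consider the main round. Put $\lambda_m=4\Lambda+4+24m$ and $G_m=\Phi(\lambda_m)-\Phi(\rho)$. Then $\rho=\lambda_L+4K^*$ and $G_0\le V$. Write $T=T(\rho)$ and $T'=T(\lambda_m)$. By Lemma~\ref{lem:basic}, the expected value served, given $m\ge1$, is at least
\begin{align*}
\Big(1-\frac\varepsilon2\Big)a(T)+\frac12a(T'\setminus T)
&\ge\frac{1-\varepsilon}2\,a(T)+\frac12a(T')\\
&\ge\frac{1-\varepsilon}2\,\Phi(\rho)+\frac12\Phi(\lambda_m)
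=\Big(1-\frac\varepsilon2\Big)\Phi(\rho)+\frac{G_m}2.
\end{align*}
Given $m=0$, it is at least $(1-\varepsilon/2)\Phi(\rho)$.

By (\ref{eq:slope}), the first call has expected cost at most $K^*C(\rho)\le G_L/4$. The second has expected cost at most $6\,C(\lambda_m)$. By Lemma~\ref{lem:tele} with $F=\Phi(\rho)$, the main round has expected welfare at least
\[
\Big(1-\frac\varepsilon2\Big)\Phi(\rho)-\frac{G_L}4+\frac{G_L-2^{-L}G_0}4\ge\Big(1-\frac\varepsilon2\Big)\Phi(\rho)-\frac{2^{-L}V}4.
\]
Together with Lemma~\ref{lem:ins}, this bounds the expected welfare of TRIBUNE from below by
\[
\Big(1-\frac\varepsilon2\Big)^2\Phi(\rho)+\Big(\frac\varepsilon{96\nu}-\frac{2^{-L}}4\Big)V.
\]
The second term is non-negative by (\ref{eq:L}). The first is at least $(1-\varepsilon)\OPT_\rho$.
\end{proof}

\section{Performance Evaluation}\label{sec:eval}

Our comparison is analytical. We have run no simulations, and the constants in $\rho$ are large and not optimized.

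Suppose that some optimal MELON-SWM solution has value at least $\rho/\varepsilon$ times its cost. Then $\OPT_\rho\ge(1-\varepsilon)\OPT_1$, so TRIBUNE obtains in expectation at least a $1-2\varepsilon$ fraction of the optimal welfare.

CENTURION has no such guarantee at any margin, because it hires only from a cover that it chooses without looking at the bids. Take one task with value $1$ and $Q_1=3$, and six workers of reliability $1$. The greedy cover of \cite{JSN} consists of three of them. Give these three cost $1$, and give the others an arbitrarily small cost $s$. CENTURION makes no trade. TRIBUNE has expected welfare at least $(1-\varepsilon)(1-3\rho s)$.

\section{Conclusion}\label{sec:conc}

We gave a universally truthful double auction for multi-requester MCS that obtains, in expectation, a $1-\varepsilon$ fraction of the optimal welfare at costs inflated by $O(\log(N/\varepsilon))$. Under standard complexity assumptions, this inflation has optimal order for $\varepsilon=1/n$, and a nearly logarithmic inflation is needed even to find positive welfare. We do not know whether an efficient deterministic truthful auction can match this guarantee, or whether the welfare can be made non-negative in every realization.

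\appendices
\section{Proof of Observation \ref{ob:count}}
\begin{proof}
Put $s=g+\Delta/2$, which is even. A rule with fewer than $s$ reports is a special case of a rule with $s$ reports, so it suffices to treat exactly $s$. A report vector with equally many entries of each sign has the same probability under both true labels. These vectors have total probability
\[
\binom s{s/2}\Big(\frac{1-q}4\Big)^{s/2}\ge\frac{(1-q)^{s/2}}{s+1}.
\]
Under one of the two labels, any rule therefore has error probability $P_{\mathrm{err}}\ge(1-q)^{s/2}/(2s+2)$. We have $\ln(1-q)\ge-q-q^2$ and $\ln\beta_j=-qs/2-q\Delta/4$. Hence
\[
\ln(P_{\mathrm{err}}/\beta_j)\ge q\Delta/4-q^2s/2-\ln(2s+2).
\]
Here $q\Delta=(5/4)^r$, $q^2s\le3(140/256)^r$, and $\ln(2s+2)=O(r)$. So $P_{\mathrm{err}}>\beta_j$ for large $r$.
\end{proof}

\section{Proof of Observation \ref{ob:heavy}}
\begin{proof}
Put $d=\delta r$, $P=(7e/\delta)^d$, and $\ell=(3/2)^dP$. The choice of $\delta$ gives $\ell\le2^{\gamma r/2}$. Call $u$ \emph{small} if $|\chi_u|\le\ell$, and \emph{large} otherwise. Split $\psi_z=\psi_z^{\mathrm{small}}+\psi_z^{\mathrm{large}}$ accordingly.

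Label each $z$ by a maximizer of $\psi_z^{\mathrm{small}}$. Label each small $u$ at random, giving each $\alpha$ probability at least $\chi_u(\alpha)/\ell$, and label large vertices arbitrarily. The expected fraction of satisfied edges is at least $\E_z\max_\sigma\psi_z^{\mathrm{small}}(\sigma)/\ell$. Since $\varphi$ is a No-instance,
\[
\E_z\max_\sigma\psi_z^{\mathrm{small}}(\sigma)\le\ell\,2^{-\gamma r}\le2^{-\gamma'r}.
\]

Now let $u$ be large. Two labels of $u$ that differ in more than $d$ clauses have the same restriction to a random neighbor $z$ with probability at most $(2/3)^d$. At most $\binom rd7^d\le P$ labels differ from a given label in at most $d$ clauses. Hence
\begin{align*}
\Big(\E_{z\sim u}\max_\sigma\sum_{\alpha:\pi_{uz}(\alpha)=\sigma}\chi_u(\alpha)\Big)^2
&\le\sum_{\alpha,\alpha'}\chi_u(\alpha)\chi_u(\alpha')\Pr_{z\sim u}[\pi_{uz}(\alpha)=\pi_{uz}(\alpha')]\\
&\le P|\chi_u|+(2/3)^d|\chi_u|^2\le2(2/3)^d|\chi_u|^2.
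\end{align*}
A maximum of averages is at most the average of the maxima. By biregularity,
\[
\E_z\max_\sigma\psi_z^{\mathrm{large}}(\sigma)\le\sqrt2\,(2/3)^{d/2}\mu\le2^{1-\gamma'r}\mu.
\]
Adding the two bounds proves the observation.
\end{proof}

\section{Proof of Observation \ref{ob:light}}
\begin{proof}
Fix $k$, choose $h$ uniformly, and put $X=\sum_{\sigma\in A_{k,h}}\psi_z(\sigma)$. If task $(z,k,h)$ is served, then $X\ge\frac12$ by (\ref{eq:served}). Since $z$ is not heavy, summing over ordered pairs gives
\[
\sum_{\substack{\sigma,\sigma'\in A_{k,h}\\ \sigma\ne\sigma'}}\psi_z(\sigma)\psi_z(\sigma')\ge X^2-\frac X4\ge\frac18.
\]
By pairwise independence, the left side has mean at most $4^{-k}\mu_z^2$. So at most a $\min\{1,8\cdot4^{-k}\mu_z^2\}$ fraction of the choices of $h$ give served tasks. With $s=\sqrt8\,\mu_z$, the value served at $z$ is at most
\[
\frac1{|Z|}\sum_{k=1}^H\min\{2^k,\,s^22^{-k}\}.
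\]
The terms with $2^k\le s$ sum to at most $2s$, and so do the remaining terms. Finally, $4s\le12\mu_z$.
\end{proof}

\end{document}
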